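\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}

\begin{document}

\title{A short proof of the convergence rate of nonconvex LASSO-type $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beyhum and Portier (2022) bound the $\ell_1$-error of $\ell_1$-penalized $M$-estimators when the risk is nonconvex and the parameter space is unbounded. This note proves their main theorem in half a page, by bounding a sum one coordinate at a time. The proof lowers their constant from $24$ to the optimal value $8$ and corrects the dependence on the penalty level. The empirical process bound that turns the theorem into the rate $s_0\sqrt{\log(nd)/n}$ is also proved from scratch, with neither peeling nor a concentration inequality for suprema.
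\end{abstract}

\noindent MSC 2020 subject classifications: Primary 62F12; 62J07.

\smallskip
\noindent Key Words: Lasso; Nonconvex risk; Basic inequality; Offset process.

\section{Introduction}

Let $\theta_0$ minimize a \textit{true risk} $R:\Theta\to\R_{\ge0}$ over a set $\Theta\subset\R^d$, and suppose that it has $s_0$ nonzero coordinates. A sample of size $n$ provides an \textit{empirical risk} $\widehat R:\Theta\to\R_{\ge0}$. Given a penalty level $\lambda_n>0$, a \textit{lasso}-type estimator is any
\begin{equation}\label{est}
\widehat\theta\in\argmin_{\theta\in\Theta}\,\{\widehat R(\theta)+\lambda_n|\theta|_1\}.
\end{equation}
All these objects may change with $n$, and limits are taken as $n\to\infty$ with $d=d_n\to\infty$.

For convex risks, error bounds of order $s_0\sqrt{\log(d)/n}$ are classical \citep{BRT,BvdG}. For nonconvex risks, global minimizers are studied in \citet{SBG}, \citet{Chi} and \citet{vdG}, and stationary points in \citet{LW} and \citet{MBM}. These works restrict the parameter space or ask for curvature on the whole of it. \citet{BP}, hereafter BP, need curvature only near $\theta_0$ and allow $\Theta=\R^d$. Their main result is their Theorem~2. (Statements and numbers refer to the April 2022 preprint, the only version consulted.)

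BP first place $\widehat\theta$ in an $\ell_1$-ball and prove a consistency theorem. They then split the error along the support of $\theta_0$, compare norms by the Cauchy--Schwarz inequality, bound the error on the support, and transfer that bound to the other coordinates through a cone inequality. The most compact related argument that we know is the proof of Theorem~2.1 in \citet{vdG}. It assumes global curvature and goes through a cone, a compatibility constant and a convex conjugate. To control the noise, both papers combine symmetrization, the contraction theorem, Massart's concentration inequality and peeling.

The contributions of this note are the following.
\begin{enumerate}[(i)]
\item (simplicity) The main theorem is deduced from the comparison of the criterion \eqref{est} at $\widehat\theta$ and at $\theta_0$, on a single event. The comparison is written as a sum over coordinates and each term is bounded separately. The proof involves no cone, no comparison of norms and no auxiliary result. It is given in full in Appendix~\ref{app.main}.
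\item (sharpness) The resulting constant is optimal under BP's assumptions. This identifies the penalty levels for which their bound holds as printed, and gives the correct bound for the others.
\item (elementary noise bound) One short comparison lemma and Markov's inequality replace the four empirical process tools above. We also remove a restriction, $d=n^{o(1)}$, that is implicit in BP's proofs for their examples.
\end{enumerate}

Several ideas are borrowed. The localization of $\widehat\theta$ is BP's, in condensed form. Adding the $\ell_1$-error to both sides of the basic inequality, so that the penalty terms cancel off the support, is a standard device; see \citet{BTW}. Under global quadratic curvature, our constant can also be read off Theorem~2.1 of \citet{vdG}. The comparison lemma merges symmetrization with the inductive proof of the contraction principle \citep{LT}, in the version of \citet{MZ}, which carries an arbitrary additive term. Localizing a process by subtracting such a term is the idea of the offset complexities of \citet{LRS}. Their offset is quadratic, whereas ours is an $\ell_1$-norm. Peeling is also avoided by \citet{Chi}, who assumes a Lipschitz derivative of the loss and uses concentration of suprema.

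\medskip
\textbf{Outline.} Section~\ref{sec.hl} states the main theorem and its optimality. Section~\ref{sec.suff} contains the noise bound, Section~\ref{sec.app} returns to BP's examples, and Section~\ref{sec.ccl} concludes. All proofs are in the Appendix.

\medskip
\textbf{Notations.} We write $|\cdot|_q$ for the $\ell_q$-norm, $\vee$ and $\wedge$ for the maximum and the minimum, and $x_+=x\vee0$. Constants do not depend on $n$.

\section{High-level results}\label{sec.hl}

\subsection{Assumptions}

Put $\widehat\Delta=\widehat R-R$ and
$$B=\{\theta\in\Theta:\ \lambda_n|\theta|_1\le R(\theta_0)+1+\lambda_n|\theta_0|_1\}.$$
This set contains $\theta_0$. The next four assumptions are those of BP. As they do, we take for granted that the minimum in \eqref{est} is attained.

\begin{Assumption}\label{ident}
To each $\eta>0$ corresponds a constant $\epsilon>0$ such that $R(\theta)-R(\theta_0)\ge\epsilon$ whenever $\theta\in\Theta$ and $|\theta-\theta_0|_2\ge\eta$.
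\end{Assumption}

\begin{Assumption}\label{unif}
$\sup_{\theta\in B}|\widehat\Delta(\theta)|\to0$ in probability.
\end{Assumption}

\begin{Assumption}\label{curv}
For some constants $\rho_*,\eta_*>0$, the inequality $R(\theta)-R(\theta_0)\ge\frac{\rho_*}{2}|\theta-\theta_0|_2^2$ holds on $\mathcal V=\{\theta\in B:\ |\theta-\theta_0|_2\le\eta_*\}$.
\end{Assumption}

\begin{Assumption}\label{incr}
For some positive sequences $(r_n)$ and $(\delta_n)$, with probability tending to $1$, every $\theta\in\mathcal V$ satisfies
\begin{equation}\label{eq.incr}
|\widehat\Delta(\theta)-\widehat\Delta(\theta_0)|\le r_n\,(|\theta-\theta_0|_1\vee\delta_n).
\end{equation}
\end{Assumption}

\subsection{Rate of convergence}

\begin{Theorem}\label{main}
Let Assumptions \ref{ident}--\ref{incr} hold, with $\lambda_n|\theta_0|_1\to0$ and $\lambda_n>r_n$. Then, with probability tending to $1$,
\begin{equation}\label{eq.main}
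|\widehat\theta-\theta_0|_1\le\left(\frac{2\lambda_n^2}{\lambda_n-r_n}\cdot\frac{s_0}{\rho_*}\right)\vee\delta_n.
\end{equation}
\end{Theorem}

Theorem~2 of BP states the bound $(24s_0r_n/\rho_*)\vee\delta_n$ for $\lambda_n\ge2r_n$. For comparison, the factor $2\lambda_n^2/(\lambda_n-r_n)$ in \eqref{eq.main} is
\begin{itemize}
\item equal to $8r_n$ when $\lambda_n=2r_n$;
\item at most $24r_n$ when $2r_n\le\lambda_n\le(6+2\sqrt6)\,r_n$;
\item at most $4\lambda_n$ for every $\lambda_n\ge2r_n$.
\end{itemize}

The last display of BP's proof substitutes $\lambda_n=2r_n$, and their statement is false without an upper limit on $\lambda_n/r_n$. Indeed, take $\Theta=\R^d$, $\theta_0=(1,0,\dots,0)$ and $\widehat R(\theta)=R(\theta)=|\theta-\theta_0|_2^2/2$, with $\lambda_n\to0$ and $r_n=\delta_n=\lambda_n^2$. All the assumptions hold, but $\widehat\theta$ is obtained by soft thresholding, so its error is eventually $\lambda_n$ and not $O(\lambda_n^2)$. For general $\lambda_n\ge2r_n$, BP's argument applies after $r_n$ is enlarged to $\lambda_n/2$. It then gives $(12s_0\lambda_n/\rho_*)\vee\delta_n$, which Theorem~\ref{main} implies.

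\subsection{Optimality}

\begin{Proposition}\label{sharp}
Fix $\rho_*>0$, an integer $s_0\ge1$, $\kappa>1$ and $C<2\kappa^2/(\kappa-1)$. Let $0<r_n\to0$ and $\lambda_n=\kappa r_n$. For large $n$, there are risks $R$ and $\widehat R$ on $\R^d$ that satisfy the hypotheses of Theorem~\ref{main} for every positive sequence $(\delta_n)$, and for which $\widehat\theta$ is unique and $|\widehat\theta-\theta_0|_1>Cs_0r_n/\rho_*$.
\end{Proposition}

For a fixed ratio $\kappa=\lambda_n/r_n\ge2$, BP's printed bound is therefore valid if and only if $\kappa\le6+2\sqrt6\approx10.9$. Theorem~\ref{main} covers this whole range.

\section{Sufficient conditions}\label{sec.suff}

To turn Theorem~\ref{main} into an explicit rate, one needs the value of $r_n$. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\R^d\times\R$. For a loss $\ell\ge0$, consider
$$R(\theta)=E[\ell(X^\top\theta,Y)],\qquad \widehat R(\theta)=\frac1n\sum_{i=1}^n\ell(X_i^\top\theta,Y_i).$$

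\begin{Assumption}\label{index}
There are constants $M_X,M_\ell,L>0$ and a measurable function $\Lambda\ge0$ such that
\begin{itemize}
\item[(i)] $|X|_\infty\le M_X$;
\item[(ii)] $E[\ell(X^\top\theta_0,Y)^2]\le M_\ell^2$;
\item[(iii)] $\ell(\cdot,y)$ is $\Lambda(y)$-Lipschitz on its domain for each $y$, and $E[\cosh(z\Lambda(Y))]\le e^{L^2z^2/2}$ for all $z\in\R$.
\end{itemize}
\end{Assumption}

BP's Assumption~5 is the special case of a bounded loss with $\Lambda\equiv L$, since $\cosh x\le e^{x^2/2}$. Following them, set $|B|_1=\sup_{\theta\in B}|\theta|_1$ and
\begin{equation}\label{eq.rn}
r_n=16LM_X\sqrt{\frac{\log(4nd)}{n}},\qquad\delta_n=\sqrt{\frac{\log(2d)}{n}}.
\end{equation}

\begin{Proposition}\label{noise}
Let Assumption \ref{index} hold and define $r_n,\delta_n$ by \eqref{eq.rn}.
\begin{itemize}
\item[(i)] If $|B|_1=o(n^7)$ then, with probability tending to $1$, \eqref{eq.incr} holds for all $\theta\in B$. In particular, Assumption \ref{incr} holds.
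\item[(ii)] If $\log(d)|B|_1^2/n\to0$, then Assumption \ref{unif} holds as well.
\end{itemize}
\end{Proposition}

This contains Proposition~3 of BP, where the condition in (ii) is imposed for both conclusions. That condition is restrictive. If $\Theta=\R^d$, then $|B|_1\ge1/\lambda_n$. For $\lambda_n$ proportional to $r_n$, the condition thus forces $\log(d)/\log(4nd)\to0$, that is, $d=n^{o(1)}$. However, part (i) is enough to localize the estimator, so Assumption~\ref{unif} can be dropped.

\begin{Corollary}\label{cor}
Let Assumptions \ref{ident}, \ref{curv} and \ref{index} hold and define $r_n,\delta_n$ by \eqref{eq.rn}. If $\lambda_n|\theta_0|_1\to0$ and $\lambda_n>r_n$, then \eqref{eq.main} holds with probability tending to $1$.
\end{Corollary}

\section{Applications}\label{sec.app}

BP's three examples can now be treated together. Let $\Theta=\R^d$ and $\theta_0\ne0$.

\begin{Assumption}\label{design}
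For some constants $M_X,\rho_X>0$ and all $v\in\R^d$,
$$|X|_\infty\le M_X,\qquad E[e^{X^\top v}]\le e^{M_X^2|v|_2^2/2},\qquad E[(X^\top v)^2]\ge\rho_X|v|_2^2.$$
\end{Assumption}

In the models below, the functions $\psi,f$, the law of $\xi$ and the bounds $M_\psi,M_f,M_0$ do not depend on $n$.
\begin{enumerate}[(a)]
\item \textit{Robust regression.} Here $Y=X^\top\theta_0+\xi$, with $\xi$ symmetric and independent of $X$, and $\ell(t,y)=\psi(y-t)$. The function $\psi\ge0$ is even and continuously differentiable, with $\psi\vee|\psi'|\le M_\psi$. The function $g(t)=E[\psi'(t+\xi)]$ is positive for $t>0$ and has a positive derivative at $0$. Put $L=M_\psi$.
\item \textit{Binary classification.} Here $Y\in\{0,1\}$ and $\P(Y=1|X)=f(X^\top\theta_0)$, with $0\le f\le1$. Put $L=2M_f$.
\item \textit{Nonlinear least squares.} Here $Y=f(X^\top\theta_0)+\xi$, with $\xi|X\sim\mathcal N(0,\sigma^2)$ and $|f|\le M_f$. Put $L=4M_f(\sigma\vee2M_f)$.
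\end{enumerate}
In (b) and (c), the loss is $\ell(t,y)=(y-f(t))^2$ and $|\theta_0|_2\le M_0$. The function $f$ is differentiable on $\R$, with $f'\le M_f$, and $f'$ has a positive infimum on every bounded interval.

\begin{Proposition}\label{examples}
In each of the models (a)--(c), let Assumption \ref{design} hold and let $|\theta_0|_1^2\log(nd)/n\to0$. If $\lambda_n=K\sqrt{\log(4nd)/n}$ for a constant $K>16LM_X$, then
$$|\widehat\theta-\theta_0|_1=O_P\left(s_0\sqrt{\frac{\log(nd)}{n}}\right).$$
\end{Proposition}

These are BP's Propositions 4--6, the last one being read with $\lambda_n$ of exact order $\sqrt{\log(nd)/n}$. The proof given here covers $d\ge n$. For model (c), it also does without the generic chaining theorem used in their supplement.

\section{Conclusion}\label{sec.ccl}

No cone is needed in Theorem~\ref{main} because the penalty, the noise bound and the curvature bound are all sums over coordinates. The same observation covers approximate sparsity. The $j$th term of the sum \eqref{eq.sum} below is also at most $2\lambda_n|\theta_{0j}|$, so $s_0$ can be replaced in \eqref{eq.main} by $\sum_j\{1\wedge(\rho_*|\theta_{0j}|/\lambda_n)\}$. This is the capped-$\ell_1$ measure of sparsity known from linear regression \citep{SZ}. Like that of BP, the argument concerns global minimizers and says nothing about other stationary points.

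\appendix

\section{Proof of the results of Section \ref{sec.hl}}

\subsection{Proof of Theorem \ref{main}}\label{app.main}

Take $\epsilon\in(0,1]$ from Assumption~\ref{ident} with $\eta=\eta_*$. With probability tending to $1$, \eqref{eq.incr} holds on $\mathcal V$ and $2\sup_B|\widehat\Delta|+\lambda_n|\theta_0|_1<\epsilon$. We work on this event. Since $\widehat R\ge0$ and $\theta_0\in B$,
\begin{equation}\label{eq.ball}
\lambda_n|\widehat\theta|_1\le\widehat R(\widehat\theta)+\lambda_n|\widehat\theta|_1\le\widehat R(\theta_0)+\lambda_n|\theta_0|_1\le R(\theta_0)+1+\lambda_n|\theta_0|_1,
\end{equation}
so $\widehat\theta\in B$. The middle inequality can be written
\begin{equation}\label{eq.basic}
R(\widehat\theta)-R(\theta_0)\le\widehat\Delta(\theta_0)-\widehat\Delta(\widehat\theta)+\lambda_n(|\theta_0|_1-|\widehat\theta|_1).
\end{equation}
The right-hand side is less than $\epsilon$, so $\widehat\theta\in\mathcal V$.

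Let $h=\widehat\theta-\theta_0$. We may suppose that $|h|_1>\delta_n$. Inserting Assumption~\ref{curv} and \eqref{eq.incr} in \eqref{eq.basic}, and adding $\lambda_n|h|_1$ to both sides, gives
\begin{equation}\label{eq.sum}
(\lambda_n-r_n)|h|_1\le\sum_{j=1}^d\Big\{\lambda_n\big(|h_j|+|\theta_{0j}|-|\widehat\theta_j|\big)-\frac{\rho_*}{2}h_j^2\Big\}.
\end{equation}
If $\theta_{0j}=0$, the $j$th term equals $-\rho_*h_j^2/2\le0$. Each of the other $s_0$ terms is at most $2\lambda_n|h_j|-\rho_*h_j^2/2\le2\lambda_n^2/\rho_*$. This proves \eqref{eq.main}. \qed

\subsection{Proof of Proposition \ref{sharp}}

Fix $\gamma\in(0,1)$ and put $m=2s_0\lambda_n/\rho_*$ and $b=\gamma m/(\kappa-1)$. Let $\theta_0$ equal $m/s_0$ on the first $s_0$ coordinates and $0$ on the others. Let $\theta_1$ equal $0$ on the first $s_0$ coordinates and $b/(d-s_0)$ on the others. Thus $|\theta_0|_1=m$, $|\theta_1|_1=b$ and $|\theta_1-\theta_0|_1=m+b$. Define
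\begin{align*}
R(\theta)&=1+\max\Big\{\frac{\rho_*}{2}|\theta-\theta_0|_2^2,\ \lambda_n(m-|\theta|_1)\Big\},\\
\widehat R(\theta)&=R(\theta)-r_n(m+b)1_{\{\theta=\theta_1\}}.
\end{align*}
Assumptions \ref{ident} and \ref{curv} hold because $R(\theta_0)=1$. Assumption~\ref{incr} holds because $|\widehat\Delta(\theta)|\le r_n|\theta-\theta_0|_1$ for all $\theta$. Since $r_n$, $m$ and $b$ tend to $0$, Assumption~\ref{unif} holds, $\lambda_n|\theta_0|_1\to0$, and $\widehat R\ge0$ for large $n$.

At any $\theta\ne\theta_1$, the criterion in \eqref{est} is at least $1+\lambda_nm$. At $\theta_1$, the identities $\rho_*m^2/(2s_0)=\lambda_nm$ and $(\lambda_n-r_n)b=\gamma r_nm$ show that it equals
$$1+\lambda_nm+\frac{\rho_*b^2}{2(d-s_0)}-(1-\gamma)r_nm.$$
This is less than $1+\lambda_nm$ for large $n$, because $b^2/(r_nm)$ is constant and $d\to\infty$. Hence $\widehat\theta=\theta_1$ and
$$|\widehat\theta-\theta_0|_1=2\kappa\Big(1+\frac{\gamma}{\kappa-1}\Big)\frac{s_0r_n}{\rho_*}.$$
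It suffices to take $\gamma$ close to $1$. \qed

\section{Proof of the results of Section \ref{sec.suff}}

\subsection{An auxiliary result}

\begin{Lemma}\label{swap}
Let $H\subset\R^d$ be bounded and contain $0$. Let $(G_i,V_i)$, $1\le i\le n$, be independent pairs, where $V_i$ is an integrable random vector and $G_i$ is a random function on $H$ with $G_i(0)=0$ and $|G_i(h)-G_i(h')|\le|V_i^\top(h-h')|$ for all $h,h'\in H$. Let $S_1,\dots,S_n$ be independent uniform signs, independent of these pairs. Then, for any bounded continuous $F:H\to\R$,
$$E\sup_{h\in H}\Big\{F(h)+\sum_{i=1}^n\big(G_i(h)-EG_i(h)\big)\Big\}\le E\sup_{h\in H}\Big\{F(h)+2\sum_{i=1}^nS_iV_i^\top h\Big\}.$$
\end{Lemma}

\begin{proof}
The suprema are measurable by continuity in $h$, and integrable because $H$ is bounded. For $n=1$, dropping the index,
\begin{align*}
E\sup(F+G-EG)&\le E\sup(F/2+G)+\sup(F/2-EG)\\
&\le E\sup_{h,h'}\Big\{\frac{F(h)+F(h')}{2}+G(h)-G(h')\Big\}\\
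&\le E\sup_{h,h'}\Big\{\frac{F(h)+F(h')}{2}+V^\top(h-h')\Big\}\\
&=E\sup_h\{F(h)+2SV^\top h\}.
\end{align*}
The second line uses $\sup E\le E\sup$. The third needs no absolute value because $h$ and $h'$ can be exchanged. For general $n$, replace $G_i(h)-EG_i(h)$ by $2S_iV_i^\top h$ for $i=1,\dots,n$ in turn. Each replacement is the case $n=1$, applied conditionally on the variables with other indices, whose terms are absorbed into $F$.
\end{proof}

\subsection{Proof of Proposition \ref{noise}}

For $u\ge1$, put $a=LM_X\sqrt{8u/n}$ and
$$Z_\pm=\sup_{\theta\in B}\big\{\pm\big(\widehat\Delta(\theta)-\widehat\Delta(\theta_0)\big)-a|\theta-\theta_0|_1\big\}.$$
Both variables are nonnegative since $\theta_0\in B$. Apply Lemma~\ref{swap} with $H=B-\theta_0$, $F(h)=-a|h|_1$, $V_i=\Lambda(Y_i)X_i/n$ and
$$G_i(h)=\pm\frac1n\big\{\ell(X_i^\top(\theta_0+h),Y_i)-\ell(X_i^\top\theta_0,Y_i)\big\}.$$
Writing $W=2\sum_iS_iV_i$, we get
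$$E[Z_\pm]\le E\sup_{h\in H}\{W^\top h-a|h|_1\}\le2|B|_1\,E[(|W|_\infty-a)_+].$$
Let $t=2u/a$. By independence and Assumption~\ref{index} (i) and (iii),
$$E[e^{\pm tW_j}]=\prod_{i=1}^nE[\cosh(2tV_{ij})]\le e^{2L^2M_X^2t^2/n}=e^u.$$
Since $x_+\le e^{tx}/t$, it follows that
$$E[(|W|_\infty-a)_+]\le\frac{e^{-ta}}{t}\sum_{j=1}^dE[e^{tW_j}+e^{-tW_j}]\le dae^{-u}.$$
Now apply Markov's inequality to $Z_+$ and $Z_-$. For any $\delta>0$, with probability at least $1-4d|B|_1e^{-u}/\delta$,
\begin{equation}\label{eq.offset}
|\widehat\Delta(\theta)-\widehat\Delta(\theta_0)|\le a\,(|\theta-\theta_0|_1+\delta)\quad\text{for all }\theta\in B.
\end{equation}

For (i), choose $u=8\log(4nd)$ and $\delta=\delta_n$. Then $a=r_n/2$, so \eqref{eq.offset} implies \eqref{eq.incr} on $B$. It fails with probability at most $4d|B|_1(4nd)^{-8}/\delta_n\le|B|_1n^{-7}\to0$.

For (ii), note that $\widehat\Delta(\theta_0)=o_P(1)$ by Assumption~\ref{index} (ii) and Chebyshev's inequality. If $|B|_1=0$, then $B=\{\theta_0\}$ and nothing more is needed. Otherwise, fix $z>0$ and choose $u=\log(4d)+z$ and $\delta=|B|_1$. With probability at least $1-e^{-z}$, the left-hand side of \eqref{eq.offset} is at most $3a|B|_1$ on $B$. This bound tends to $0$, and $z$ is arbitrary. \qed

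\subsection{Proof of Corollary \ref{cor}}

Since $R(\theta_0)\le M_\ell$, $\lambda_n|\theta_0|_1\to0$ and $\lambda_n>r_n$, we have $|B|_1=O(\sqrt n)$. By Proposition~\ref{noise} (i) and Chebyshev's inequality, with probability tending to $1$, \eqref{eq.incr} holds on $B$ and $\widehat\Delta(\theta_0)\le1$. On this event \eqref{eq.ball} holds, so $\widehat\theta\in B$. If $|\widehat\theta-\theta_0|_1>\delta_n$, then \eqref{eq.basic} gives
$$R(\widehat\theta)-R(\theta_0)\le\lambda_n\big(|\widehat\theta-\theta_0|_1+|\theta_0|_1-|\widehat\theta|_1\big)\le2\lambda_n|\theta_0|_1.$$
For large $n$, Assumption~\ref{ident} therefore places $\widehat\theta$ in $\mathcal V$, and the second paragraph of Appendix~\ref{app.main} applies unchanged. \qed

\section{Proof of the result of Section \ref{sec.app}}

We have $\lambda_n|\theta_0|_1\to0$, $\delta_n=O(s_0r_n)$, and $\lambda_n/r_n$ is a constant larger than $1$. It therefore suffices to check the three assumptions of Corollary~\ref{cor}.

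\paragraph{Assumption \ref{index}.} Part (i) is assumed. Part (ii) holds because the loss at $\theta_0$ is bounded in (a) and (b), and equals $\xi^2$ in (c). For (iii), take $\Lambda\equiv L$ in (a) and (b). In (c), take $\Lambda(y)=2M_f(|y|+M_f)$. Then $\Lambda(Y)\le2M_f|\xi|+4M_f^2$ and, by convexity,
$$E[\cosh(z\Lambda(Y))]\le\tfrac12E[\cosh(4zM_f\xi)]+\tfrac12\cosh(8zM_f^2)\le e^{L^2z^2/2}.$$

\paragraph{Assumptions \ref{ident} and \ref{curv}.} We use a small-ball argument, in the manner of \citet{Men}. Let $h=\theta-\theta_0\ne0$. From $x^4\le24\cosh x$ and Assumption~\ref{design}, we get $E[(X^\top v)^4]\le40M_X^4|v|_2^4$ for all $v$. The Paley--Zygmund inequality states that $\P(U\ge E[U]/2)\ge E[U]^2/(4E[U^2])$ for $U\ge0$ with $0<E[U^2]<\infty$. With $U=(X^\top h)^2$, it gives
$$\P\big((X^\top h)^2\ge\rho_X|h|_2^2/2\big)\ge p:=\rho_X^2/(160M_X^4).$$
Let $D=E[\ell(X^\top\theta,Y)-\ell(X^\top\theta_0,Y)\,|\,X]$. We claim that $D\ge0$ and that, for a constant $c>0$, $D\ge c\{(X^\top h)^2\wedge1\}$ with probability at least $1-p/2$.

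In (a), the function $g$ is odd and continuous, and $D=\int_0^{|X^\top h|}g(t)\,dt$. The claim holds with $c=\frac12\inf_{0<t\le1}g(t)/t$, which is positive by the conditions on $g$.

In (b) and (c), $D=(f(X^\top\theta)-f(X^\top\theta_0))^2$. The fourth moment bound and $|\theta_0|_2\le M_0$ provide a constant $T$ with $\P(|X^\top\theta_0|>T)\le p/2$. By monotonicity of $f$ and the mean value theorem, the claim holds with $c=\inf_{|t|\le T+1}f'(t)^2$.

The event in the claim and the small-ball event occur together with probability at least $p/2$. Hence
$$R(\theta)-R(\theta_0)=E[D]\ge\frac{cp}{2}\Big(\frac{\rho_X}{2}|\theta-\theta_0|_2^2\wedge1\Big),$$
which gives both assumptions. \qed

\end{document}
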